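\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Moment Identification of Multi-Factor Affine Stochastic Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine how high the order of return moments must be to identify an affine stochastic volatility model with $d$ interacting square-root factors. The worst-case order is $3^{d/3}$ up to absolute constants, although the model has only $d^2+4d+1$ parameters. We first prove that, once interchangeable factors are merged, moments of order at most $35\cdot3^{d/3}$ distinguish the model from any other model of this type, with any number of factors. This holds at every sampling interval if the two mean reversion matrices have real eigenvalues, and at all but countably many intervals otherwise. We then show that moments of all orders identify the model at the exceptional intervals too, so that there is no aliasing. Finally, we construct pairs of different $d$-factor models whose moments of order less than $0.9\cdot3^{d/3}$ agree at all lags and all sampling intervals.
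\end{abstract}
\emph{keywords}: affine diffusion; stochastic volatility; method of moments; identification; aliasing.\\
Subject classification: 62M05; 62F10; 60J25; 93B20.

\section{Introduction}
A single variance factor is often too rigid for financial data. The stochastic volatility (SV) model of \citet{heston1993} is therefore commonly extended to several square-root factors (see \citealp{christoffersen2009}), and in the affine framework these factors may enter one another's drifts \citep{dai2000,duffie2003}. The likelihood of such a model is hard to evaluate, whereas its moments can be computed exactly. This makes the method of moments (MM) attractive, provided that the moments being matched determine the parameters. Our subject is the order of the moments needed for this purpose.

The closest work is \citet{wu2024}. They give a recursion for return moments of any order and recover the five Heston parameters from moments of order at most three. For two independent factors they propose seven equations of the same order, one for each parameter, without studying whether the solution is unique. \citet{bollerslev2002} treat one- and two-factor models through moments of integrated variance, and \citet{kallsen2025} develop quasi-likelihood estimation for partially observed affine processes under an identifiability assumption. Among related models, \citet{baldassarri2026} and \citet{hasanli2026} estimate particular multi-type branching processes from moments of aggregate counts, while \citet{jung2026} obtain generic local identification of a Hawkes model from cumulants up to order three. For Gaussian affine models, identification can fail because of the parametrization \citep{hamilton2012} or because of discrete sampling. The latter is the aliasing problem of \citet{phillips1973} and \citet{hansen1983}.

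Experience from other fields points in two directions. Univariate Gaussian mixtures with $d$ components are determined by moments of order linear in $d$ \citep{lindsay1989,moitra2010}. On the other hand, cumulants of square-root diffusions are sums over trees, and the smallest tree that separates two weighted tree automata can be exponentially large \citep{seidl1990,marusic2015}. Neither result applies to returns, which are serially dependent and do not reveal the weights of individual trees. To our knowledge, no bound on the required order, and no global identification theorem, has been published for SV models with an arbitrary number of interacting factors.

In this paper, we show that the required order $n^*(d)$, defined in Section 3, satisfies
\begin{equation}\label{eq:main}
0.9\cdot3^{d/3}\le n^*(d)\le 35\cdot3^{d/3},\qquad d\ge2.
\end{equation}
The rate $3^{d/3}$ arises as the largest product of positive integers with sum $d$: a group of $k$ further factors can multiply the required order by $k$, and essentially by no more. The upper bound excludes countably many sampling intervals when mean reversion has complex eigenvalues. For those intervals we prove identification without a bound on the order. The passage from an input-output map to Lie brackets is borrowed from nonlinear realization theory \citep{sussmann1977,fliess1981}, and the use of double brackets to produce constant vector fields from polynomial control theory \citep{jurdjevic1985}.

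We proceed in the following order. Section 2 introduces the model and the cumulants of its returns. Section 3 contains the identification theorems. Section 4 constructs the models that give the lower bound, and Section 5 concludes. The argument that rules out aliasing is given in the appendix.

\section{Multi-Factor Affine Stochastic Volatility Model}
Let $s(t)$ be the asset price and $v(t)=(v_1(t),\dots,v_d(t))^T$ the latent variance factors. We consider
\begin{align}
d\log s(t)&=\Big(\mu+\sum_{i=1}^d\lambda_iv_i(t)\Big)dt+\sum_{i=1}^d\sqrt{v_i(t)}\,dw_i^s(t),\label{eq:s}\\
dv_i(t)&=[K(\theta-v(t))]_i\,dt+\sigma_i\sqrt{v_i(t)}\,dw_i^v(t),\label{eq:v}
\end{align}
where the pairs of Wiener processes $(w_i^s,w_i^v)$ are independent, with correlation $\rho_i$ within pair $i$. Throughout, $\sigma_i>0$, $\theta_i>0$ and $|\rho_i|<1$. We impose the usual admissibility conditions $K_{ij}\le0$ for $i\ne j$ and $K\theta\ge0$. The eigenvalues of $K$ have positive real parts, and $v$ is stationary. The choice $\lambda_i=-1/2$ gives $ds/s$ the constant drift $\mu$. It covers the Heston model and, with $K$ diagonal and $\rho=0$, the two-factor model of \citet{wu2024}.

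For a sampling interval $h>0$, the returns are $y_n\triangleq\log s(nh)-\log s((n-1)h)$. A \emph{moment of order $k$} is any $\E[y_{n_1}\cdots y_{n_k}]$, with arbitrary and possibly repeated indices.

\subsection{Minimal models}
Suppose that the factors can be partitioned into blocks such that $\sigma_i,\rho_i,\lambda_i$ are constant on each block and, for each block $B$, the sum $\sum_{i\in B}K_{ij}$ depends only on the block of $j$. Then the block sums $\sum_{i\in B}v_i$ are the factors of a model \eqref{eq:s}--\eqref{eq:v} with the same price process. This is the analogue of lumping a Markov chain \citep{kemeny1960}. We call a model \emph{minimal} if the only such partition consists of singletons. Repeated merging makes any model minimal, so it suffices to study minimal models.

It is convenient to replace $(\sigma,\rho,\lambda,\theta,K)$ with the equivalent parameters
\[
q_i\triangleq\frac{\sigma_i^2}{4},\quad r_i\triangleq\frac{\rho_i\sigma_i}{2},\quad \ell_i\triangleq\frac{\lambda_i\sigma_i^2}{2},\quad m_i\triangleq\frac{2\theta_i}{\sigma_i^2},\quad A_{ij}\triangleq-\frac{\sigma_i^2}{\sigma_j^2}K_{ji},
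\]
and to put $\beta\triangleq-A^Tm$. Products, powers and inverses of vectors are entrywise, and a dot denotes the scalar product. An \emph{algebra} is a subspace that contains $\one=(1,\dots,1)^T$ and is closed under products. Equivalently, it is the space of vectors that are constant on the blocks of some partition. Define
\begin{equation}\label{eq:B}
\B\triangleq\text{the smallest $A$-invariant algebra containing $q$, $r$ and $\ell$}.
\end{equation}
The model is minimal exactly when $\B=\R^d$.

\subsection{Moments and cumulants of returns}
Let $\Phi_t^u$ be the flow of the vector field $f_0+uf_1+u^2f_2$, where
\[
f_0(x)\triangleq Ax+x^2,\qquad f_1(x)\triangleq2rx+\ell,\qquad f_2(x)\triangleq q.
\]
Put $\Omega\triangleq\{x\in\C^d:\re x_i\le0\text{ for all }i\}$ and $\bar v_i\triangleq2v_i/\sigma_i^2$. We use the affine transform formula \citep{duffie2003}. For imaginary $u$ and $x\in\Omega$, the flow exists for all $t\ge0$, stays in $\Omega$, and satisfies
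\begin{equation}\label{eq:affine}
\E\big[(s(t)/s(0))^u e^{x\cdot\bar v(t)}\,\big|\,v(0)\big]
=\exp\Big(\mu ut+\int_0^t\beta\cdot\Phi^u_\tau(x)\,d\tau+\Phi_t^u(x)\cdot\bar v(0)\Big).
\end{equation}
For $u=0$ and $x\in\Omega$ we have $\frac{d}{dt}|x|\le A|x|$ entrywise. Hence
\begin{equation}\label{eq:decay}
|\Phi_t^0(x)|\le e^{tA}|x|\longrightarrow0\qquad(t\to\infty).
\end{equation}
It follows that the stationary law has log-transform $F(x)\triangleq\int_0^\infty\beta\cdot\Phi_t^0(x)\,dt$. This function is holomorphic near $\Omega$, and its gradient at $0$ is $m$.

Let $Y_1,\dots,Y_N$ be the increments of $\log s$ over consecutive intervals of lengths $t_1,\dots,t_N$, listed backward in time. Let $u(t)$ take the values $u_1,\dots,u_N$ for durations $t_1,\dots,t_N$ and vanish after $T=\sum_j t_j$. Let $x(t)$ solve
\begin{equation}\label{eq:riccati}
\dot x=f_0(x)+u(t)f_1(x)+u(t)^2f_2(x),\qquad x(0)=0.
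\end{equation}
Successive conditioning in \eqref{eq:affine} gives $\E\exp(\sum_ju_jY_j)=e^{\Lambda}$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\int_0^T(\mu u+\beta\cdot x)\,dt+F(x(T))=\int_0^\infty(\mu u+\beta\cdot x)\,dt.
\end{equation}
The function $\Lambda$ is holomorphic in $(u_1,\dots,u_N)$ near the origin, and its derivatives there are the joint cumulants of the $Y_j$. Agreement of moments up to a given order is equivalent to agreement of cumulants up to that order.

\section{Parameter identification}
In this section, we compare two models, marked by single and double primes. We say that they \emph{coincide} if they have the same number of factors and the same parameters after relabeling. We call $h$ \emph{regular} for the pair if no integer combination of the eigenvalues of $K'$ and $K''$ is a nonzero integer multiple of $2\pi\ii/h$. All but countably many $h$ are regular. Every $h$ is regular when the eigenvalues are real, for instance when the matrices are triangular or $2\times2$.

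\begin{theorem}\label{thm:upper}
Consider two minimal models, the first with $d$ factors and the second with any number of factors, and let $h$ be regular. If their returns have the same moments of order at most $35\cdot3^{d/3}$, then the models coincide.
\end{theorem}

We denote by $n^*(d)$ the smallest integer that can replace $35\cdot3^{d/3}$ in this statement.

For the proof, we stack the two models into one system of dimension $D$. Put
\[
A=A'\oplus A'',\quad q=(q',q''),\quad r=(r',r''),\quad\ell=(\ell',\ell''),\quad m=(m',-m''),\quad\mu=\mu'-\mu''.
\]
Define $\beta$, $\B$, $F$ and $\Lambda$ from these data as before. Then \eqref{eq:decay} still holds, and $\Lambda=\Lambda'-\Lambda''$. We add a coordinate $\phi$ for the integral in \eqref{eq:Lambda} and set
\[
X_0\triangleq f_0+(\beta\cdot x)\partial_\phi,\qquad X_1\triangleq f_1+\mu\partial_\phi,\qquad X_2\triangleq f_2,\qquad H\triangleq\phi+F(x).
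\]
Vector fields act on functions as derivations, and $[X,Y]=XY-YX$.

\begin{lemma}\label{lem:words}
If $h$ is regular and the moments of order at most $n$ agree, then
\begin{equation}\label{eq:words}
(X_{\alpha_1}\cdots X_{\alpha_N}H)(0)=0\qquad\text{whenever }\alpha_1+\dots+\alpha_N\le n.
\end{equation}
\end{lemma}
\begin{proof}
Expand $x(t)=\sum_\alpha u^\alpha x_\alpha(t)$ in \eqref{eq:riccati}. On each interval, $\dot x_\alpha-Ax_\alpha$ is a polynomial in coefficients of lower order. By induction, the coefficient $\Lambda_\alpha$ of $u^\alpha$ in $\Lambda$ is, as a function of any one $t_j$, a finite combination of terms $t_j^ke^{\nu t_j}$. Each $\nu$ is a possibly empty sum of eigenvalues of $A$. Regularity makes the numbers $e^{\nu h}$ distinct, so such a combination vanishes identically if it vanishes at $h,2h,\dots$.

If all $t_j$ are multiples of $h$, the $Y_j$ are sums of returns, and $\Lambda_\alpha=0$ for $|\alpha|\le n$. Treating one variable at a time, we obtain $\Lambda_\alpha=0$ for all $t_1,\dots,t_N$. Finally, $\Lambda$ is $H$ evaluated along the successive flows of $X_0+u_jX_1+u_j^2X_2$. Thus the left side of \eqref{eq:words} equals $\partial_{t_1}\cdots\partial_{t_N}\Lambda_\alpha$ at $t_1=\dots=t_N=0$.
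\end{proof}

Give $X_j$ the weight $j$. For real $n\ge0$, let $\mathfrak g_n$ be the span of the iterated brackets of $X_0,X_1,X_2$ with total weight at most $n$, including the fields themselves when their weight permits. We write $\equiv$ for equality up to a constant multiple of $\partial_\phi$. Such multiples do not affect brackets. Viewing vectors as constant fields, define
\[
V_n\triangleq\{a\in\R^D:\ a\equiv X\text{ for some }X\in\mathfrak g_n\}.
\]
For constant fields $a$ and $b$, we have
\begin{equation}\label{eq:brackets}
[a,X_0]\equiv Aa+2ax,\qquad[b,[a,X_0]]=2ab,
\end{equation}
and the second identity has no $\partial_\phi$ term. In particular, $V_nV_{k}\subset V_{n+k}$. The next lemma shows how fast these spaces grow.

\begin{lemma}\label{lem:growth}
For every integer $e$ with $1\le e\le\dim\B$,
\[
\dim\big(\B\cap V_{12\cdot3^{e/3}}\big)\ge e.
\]
\end{lemma}
\begin{proof}
We use the inequality $k\le3^{k/3}$, valid for all positive integers $k$. Let $p$ be the number of distinct entries of $q$. These entries are positive, so $q,\dots,q^p$ form a basis of the algebra $\B_0$ generated by $q$. Since $q^j\in V_{2j}$, the claim holds for $e\le p$. Moreover, $\one\in\B_0\subset V_{2p}$.

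We next isolate the linear part of the drift. Put
\[
\delta\triangleq\tfrac12A\one,\qquad\xi\triangleq x+\delta,\qquad Q\triangleq A-2\diag(\delta),\qquad g\triangleq\delta^2-A\delta.
\]
The field $E\triangleq\frac12[\one,X_0]\equiv\xi$ belongs to $\mathfrak g_{2p}$, and
\[
X_0\equiv g+Q\xi+\big(\xi^2+(\beta\cdot\xi)\partial_\phi\big).
\]
The three terms are eigenvectors of $\ad_E=[E,\cdot\,]$ with eigenvalues $-1,0,1$. Hence
\[
g\equiv\tfrac12(\ad_E^2-\ad_E)X_0,\qquad Q\xi\equiv X_0-\ad_E^2X_0,
\]
and both right sides lie in $\mathfrak g_{4p}$. We also have $[a,Q\xi]=Qa$, $[\one,X_1]=2r$ and $X_1-[r,X_0]\equiv\ell-Ar$. Therefore
\begin{equation}\label{eq:additive}
q,\ r,\ \ell-Ar,\ g\in V_{4p},\qquad QV_n\subset V_{n+4p}.
\end{equation}

Let $\B^*$ be the smallest $Q$-invariant algebra containing the four vectors in \eqref{eq:additive}. Since $\delta\in\B$, we have $\B^*\subset\B$. The affine space $\B^*-\delta$ is invariant under the flow of $f_0=g+Q\xi+\xi^2$. It contains $-\delta-C\one$, which lies in $\Omega$ for large $C$. By \eqref{eq:decay} it contains $0$, so $\delta\in\B^*$. It follows that $\B^*$ is $A$-invariant and contains $\ell$. Thus $\B^*=\B$.

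Now put $W(e)\triangleq12p\,3^{(e-p)/3}-10p$ for $e\ge p$. Then $W(p)=2p$ and $W(e)\le12\cdot3^{e/3}$. Since $4k\le10(3^{k/3}-1)$ for $k\ge1$, we also have
\begin{equation}\label{eq:W}
k\,(W(e)+4p)\le3^{k/3}(W(e)+10p)-10p=W(e+k).
\end{equation}
Suppose that $\mathcal A\subsetneq\B$ is an algebra of dimension $e\ge p$ contained in $V_{W(e)}$. Because $\B=\B^*$, either $\mathcal A$ misses one of the four vectors in \eqref{eq:additive} or it is not $Q$-invariant. In both cases, some $b\in\B\setminus\mathcal A$ lies in $V_{W(e)+4p}$.

Let $U=\mathcal A+\R b$, and let $U^k$ be the span of the $k$-fold products of elements of $U$. As in the usual bound on the length of an algebra (cf.\ \citealp{paz1984}), these spaces increase strictly until they reach the algebra $\mathcal A^+$ generated by $U$. Indeed, $U^{k+1}=U^k$ makes $U^k$ closed under products. For $1\le k\le\dim\mathcal A^+-e$, we therefore have $\dim U^k\ge e+k$, while \eqref{eq:W} gives $U^k\subset\B\cap V_{W(e+k)}$. This proves the claim up to dimension $\dim\mathcal A^+$ and shows that $\mathcal A^+\subset V_{W(\dim\mathcal A^+)}$. We start from $\B_0$ and repeat until $\B$ is reached.
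\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $n=12\cdot3^{(d+1)/3}$, so that $2n<35\cdot3^{d/3}$. For $a,b\in V_n$, the constant field $ab$ belongs to $\mathfrak g_{2n}$ by \eqref{eq:brackets}. We apply it to $H$ at $0$ and use Lemma \ref{lem:words} to get
\begin{equation}\label{eq:isotropy}
m'\cdot(a'b')=m''\cdot(a''b''),\qquad a=(a',a''),\ b=(b',b'')\in V_n.
\end{equation}
Take $b=a$. Since $m'$ and $m''$ have positive entries, $a'=0$ holds if and only if $a''=0$. Both projections are thus injective on $V_n$, and $\dim V_n\le d$. Lemma \ref{lem:growth} with $e=d+1$ now excludes $\dim\B>d$. The same lemma with $e=\dim\B$ gives $\B\subset V_n$.

The first projection of $\B$ is an $A'$-invariant algebra containing $q',r',\ell'$. By minimality it is the whole space, and the same holds for the second projection. Hence $\B$ is the graph of an algebra isomorphism, which must be a permutation of coordinates. After relabeling, $\B=\{(a,a):a\in\R^d\}$. Definition \eqref{eq:B} then gives $q'=q''$, $r'=r''$, $\ell'=\ell''$ and $A'=A''$. Taking $b=\one$ in \eqref{eq:isotropy} gives $m'=m''$. Finally, $\E[y_1]=(\mu+\lambda\cdot\theta)h$ in each model, so $\mu'=\mu''$.
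\end{proof}

\begin{remark}\label{rem:special}
The proof works with order $2n$ whenever $\dim(\B\cap V_n)\ge\min(d+1,\dim\B)$. If $p>d$, then $n=2d+2$ is enough. If the $\sigma_i'$ are distinct, the only other case is $p=d$, where $n=W(d+1)<7.5d$ is enough. So order $15d$ suffices for such models. If $K'$ and $K''$ are diagonal, then $Q=0$, and $\B$ is generated by the span $U\subset V_{4p}$ of $\one$ and the four vectors in \eqref{eq:additive}. Using $U^d$, we find that order $8d^2$ suffices. Exponential growth thus requires both interaction and ties among the $\sigma_i$.
\end{remark}

When $h$ is not regular, different exponentials can agree on the sampling grid and the proof of Lemma \ref{lem:words} breaks down. This is what causes aliasing in Gaussian models. Here the parameters remain identified.

\begin{theorem}\label{thm:alias}
Let $h>0$ be arbitrary. Two minimal models whose returns have the same moments of all orders coincide.
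\end{theorem}
\begin{proof}
We show in Appendix A that $\Lambda$ vanishes near $u=0$ for all $t_1,\dots,t_N$. Differentiation gives \eqref{eq:words} for every $n$, and the proof of Theorem \ref{thm:upper} applies.
\end{proof}

\section{Models requiring high-order moments}
In this section, we show that Theorem \ref{thm:upper} is sharp up to the constant. The two models below differ only in their long-run means, so the lower bound persists when all other parameters are known.

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there are two minimal $d$-factor models with the following properties.
\begin{itemize}
\item[(i)] They share $\mu,K,\sigma,\rho$ and have $\lambda_i=-1/2$. The eigenvalues of $K$ are real, and both models satisfy the Feller conditions $\sigma_i^2<2(K\theta)_i$.
\item[(ii)] For every $h>0$, their returns have different laws but the same moments of order less than $0.9\cdot3^{d/3}$.
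\end{itemize}
\end{theorem}
\begin{proof}
Write $d=n_1+\dots+n_J$ with $n_j\in\{2,3\}$ and at most two terms equal to $2$. Put $P_j\triangleq n_1\cdots n_j$. Then
\[
P_J\ge4\cdot3^{(d-4)/3}>0.9\cdot3^{d/3}.
\]
Let $k_1=n_1-1$ and $k_j=n_j$ for $j\ge2$. We label the $d$ factors by $0$ and by the pairs $(j,a)$ with $1\le j\le J$ and $1\le a\le k_j$. The label $(j,0)$ stands for factor $0$. Let $\tau_j\in\R^d$ have entry $a$ at $(j,a)$ and zeros elsewhere, and define $\gamma_j\in\R^d$ by
\[
\gamma_j\cdot x\triangleq\sum_{a=0}^{k_j}(-1)^a\binom{k_j}{a}x_{j,a}.
\]
This finite difference annihilates polynomials in $a$ of degree less than $k_j$.

Fix $\mu$ and $\rho_0\in(-1,1)$. For a small $\eta>0$, set $\sigma=\one$, $\lambda=-\one/2$ and
\begin{gather*}
\rho=\rho_0\one+\eta\tau_1,\qquad A=-K^T=-2I+\frac1d\one\one^T+\eta\sum_{j=2}^J\tau_j\gamma_{j-1}^T,\\
\theta'=\one,\qquad\theta''=\one+\eta K^{-1}\gamma_J.
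\end{gather*}
At $\eta=0$ the sign conditions and the Feller conditions hold strictly, so they hold for small $\eta$. The sum in the definition of $A$ annihilates $\one$. It is nilpotent, because $\gamma_i\cdot\tau_j=0$ for $i\ne j$. Considering $A$ on $\R\one$ and on $\R^d/\R\one$, we see that the eigenvalues of $K$ are $1$ and $2$. This proves (i).

To check minimality, note that the algebra \eqref{eq:B} of either model contains $r=\rho/2$ and hence $\tau_1$. If it contains $\tau_j$, it contains the unit vectors $e_{j,a}$ for $a\ge1$, which are polynomials in $\tau_j$. For $j<J$ it then contains $\tau_{j+1}$, since
\[
Ae_{j,1}=-2e_{j,1}+\one/d-\eta k_j\tau_{j+1}.
\]
So it is all of $\R^d$. If a permutation preserves $A,q,r,\ell$, its fixed vectors form an $A$-invariant algebra containing $q,r,\ell$, and the permutation is therefore the identity. As $\theta'\ne\theta''$, the models do not coincide. By Theorem \ref{thm:upper}, their returns have different laws.

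The two models have the same equation \eqref{eq:riccati}. With $\Delta_j(t)\triangleq\gamma_j\cdot x(t)$, formula \eqref{eq:Lambda} gives
\begin{equation}\label{eq:difference}
\Lambda''-\Lambda'=2\eta\int_0^\infty\Delta_J(t)\,dt.
\end{equation}
We claim that the Taylor series of $\Delta_j(t)$ in $(u_1,\dots,u_N)$ has no terms of order less than $P_j$. The differences $z_{j,a}\triangleq x_{j,a}-x_0$, for $0\le a\le k_j$, start at zero and satisfy
\[
\dot z_{j,a}=(-2+2x_0+\rho_0u)z_{j,a}+z_{j,a}^2+
\begin{cases}
a\eta\,u\,(x_0+z_{1,a}),&j=1,\\
a\eta\,\Delta_{j-1},&j\ge2.
\end{cases}
\]
Let $z_{j,a}^{(n)}$ be the part of order $n$. Since $x_0$ and $z_{j,a}$ have no part of order zero, these equations determine $z_{j,a}^{(n)}$ recursively.

For $j=1$, induction on $n$ shows that $z_{1,a}^{(n)}$ is a polynomial in $a$ of degree at most $n-1$. The finite difference annihilates it when $n\le k_1$, that is, when $n<P_1$.

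For $j\ge2$, suppose that the claim holds for $j-1$. Each factor $a$ enters together with $\Delta_{j-1}$, whose terms have order at least $P_{j-1}$. Induction on $n$ shows that $z_{j,a}^{(n)}$ is a polynomial in $a$ of degree at most $n/P_{j-1}$. The finite difference annihilates it when $n<k_jP_{j-1}=P_j$. This proves the claim.

The integral in \eqref{eq:difference} converges uniformly for small complex $u_1,\dots,u_N$. Hence all cumulants of order less than $P_J$ agree, whatever $N$ and $t_1,\dots,t_N$ are.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} give \eqref{eq:main}. Table \ref{tab:orders} evaluates the bounds. For $d\ge16$, the required order exceeds even the number of parameters.

\begin{table}[ht]
\centering
\caption{Number of parameters and bounds on the required order}
\label{tab:orders}
\begin{tabular}{lrrrrr}
\toprule
$d$&3&9&15&18&30\\
\midrule
Parameters, $d^2+4d+1$&22&118&286&397&1,021\\
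Lower bound, $P_J$&3&27&243&729&59,049\\
Upper bound, $35\cdot3^{d/3}$&105&945&8,505&25,515&2,066,715\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have studied which return moments identify an affine SV model with interacting square-root factors. Returns at any one sampling interval determine the minimal number of factors and all the parameters of the minimal model. At regular intervals, the worst-case order is $3^{d/3}$ up to constants, so counting parameters is not a valid general rule for choosing MM equations. We have not bounded the order at the exceptional intervals. Models with jumps, and models with factors that act only through the drifts of other factors, are also left for future work.

\appendix
\section*{Appendix A: Absence of aliasing}
Here we complete the proof of Theorem \ref{thm:alias}, working with the stacked system of Section 3. By hypothesis and analyticity, $\Lambda=0$ whenever all $t_j=h$ and all $u_j$ are imaginary.

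Let $\mathcal R\subset\Omega$ consist of $0$ and all points $\Phi_h^{u_N}\circ\dots\circ\Phi_h^{u_1}(0)$ with imaginary $u_j$. Let $\mathcal I$ be the set of functions that are holomorphic near $\Omega$ and vanish on $\mathcal R$, and let $M$ be their common zero set in $\Omega$. For $G\in\mathcal I$ and imaginary $u$, we have $G\circ\Phi_h^u\in\mathcal I$. Hence $\Phi_h^u(M)\subset M$.

Call a polynomial vector field $X$ \emph{tangent} if $X\mathcal I\subset\mathcal I$. Tangent fields form a complex Lie algebra. A trajectory of a tangent field that starts in $M$ stays in $M$ as long as it stays in $\Omega$, because each $G\in\mathcal I$ is analytic along it with all derivatives zero. Our aim is to show that $M$ is invariant under $\Phi_t^u$ for every $t\ge0$.

\subsection*{Appendix A1: Three tangent fields}
We first show that there are vectors $a_1,a_2$ and a matrix $A_1$ such that the fields
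\begin{equation}\label{eq:three}
q,\qquad2\ii rx+a_1,\qquad x^2+A_1x+a_2
\end{equation}
are tangent. Put $c\triangleq q-r^2$, whose entries are positive since $|\rho_j|<1$. Take $u=\ii/\eps$. In the variable $\chi=\eps x$ and the time $t/\eps$, the flow $\Phi^u$ is generated by
\[
Z_\eps(\chi)\triangleq(\chi+\ii r)^2-c+\eps(A\chi+\ii\ell).
\]
In the coordinates
\[
z_j\triangleq\frac{\chi_j+\ii r_j+\sqrt{c_j}}{\chi_j+\ii r_j-\sqrt{c_j}},
\]
the field $Z_0$ reads $\dot z_j=-\omega_jz_j$ with $\omega_j\triangleq2\sqrt{c_j}$. The set $\Omega$ becomes $\{|z_j|\le1,\ z_j\ne1\text{ for all }j\}$. Let $z^0$ correspond to $\chi=0$. Let $U$ be the product of the open neighborhoods, of one small radius, of the segments $[0,z_j^0]$. We choose the radius so that their closures avoid $1$. The field $Z_0$ points strictly inward on every face of $U$. So does $Z_\eps$ for small complex $\eps$, and its time-one map sends $U$ into a fixed compact subset.

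We need the Poincar\'e--Dulac normal form with a parameter \citep{brushlinskaya1971}, which we derive directly on $U$. Composition with the time-one map is a compact operator $C_\eps$ on the bounded holomorphic functions on $U$, and it depends holomorphically on $\eps$. Give the $j$th coordinate the degree $\omega_j$. By Taylor expansion, the nonzero eigenvalues of $C_0$ are the numbers $e^{-\omega}$, where $\omega$ is the degree of a monomial. The corresponding spectral subspace is spanned by the monomials of that degree.

Let $\Pi_j(\eps)$ be the Riesz projection of $C_\eps$ for a small circle about $e^{-\omega_j}$, and put $\zeta_j\triangleq\Pi_j(\eps)z_j$. Then $\zeta=z+O(\eps)$ is holomorphic in $\eps$. After halving the radius in the definition of $U$, it is a coordinate system on $U$. Since $C_\eps$ is multiplicative, a product of generalized eigenfunctions is a generalized eigenfunction for the product of the eigenvalues. For small $\eps$, the monomials in $\zeta$ of degree $\omega_j$ therefore lie in the range of $\Pi_j(\eps)$, and by continuity they form a basis of it. The flow of $Z_\eps$ commutes with $C_\eps$ and preserves this range. Thus $Z_\eps\zeta_j$ is a polynomial in $\zeta$ that is homogeneous of degree $\omega_j$.

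Consequently, $Z_\eps$ preserves each finite-dimensional space $\mathcal P_\omega$ of homogeneous polynomials in $\zeta$ of degree $\omega$. Its eigenvalues there are the sums $\sum_j n_j\nu_j(\eps)$ over multi-indices with $\sum_j n_j\omega_j=\omega$. Here the $\nu_j(\eps)$ are the eigenvalues of its linear part. They are convergent Puiseux series with $\nu_j(0)=-\omega_j$. In particular, their real parts are negative, and trajectories in $U$ converge to $\zeta=0$.

For each integer vector $k$ with $\sum_j k_j\omega_j\ne0$, the function $\re\sum_j k_j\nu_j(\eps)$ is real analytic and not identically zero on a fixed interval $(0,\eps_0)$. Hence, outside a countable set of $\eps$, eigenvalues on different spaces $\mathcal P_\omega$ have different real parts.

Fix $G\in\mathcal I$, $x\in M$, and such an $\eps$ with $\eps x\in U$. Near $\zeta=0$, expand $G(\chi/\eps)=\sum_\omega G_\omega(\zeta)$ with $G_\omega\in\mathcal P_\omega$. Let $\zeta^{(n)}$ be the coordinates of $\eps\Phi^u_{nh}(x)$. Since $\Phi^u_{nh}(x)\in M$,
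\[
\sum_\omega G_\omega(\zeta^{(n)})=0\qquad\text{for all large }n.
\]
Each summand is, for all $n\ge0$, a finite combination of terms $n^k\vartheta^n$ with $\vartheta\ne0$. Different summands have no modulus $|\vartheta|$ in common. As $\zeta^{(n)}\to0$ geometrically, the sum over $\omega>\bar\omega$ decays at any prescribed geometric rate once $\bar\omega$ is large. The finite sum over $\omega\le\bar\omega$ then decays at that rate too, so it has no term that decays more slowly. It follows that every summand vanishes identically. In particular, $G_\omega(\zeta^{(0)})=0$ for all $\omega$.

Now consider the field $N_\eps\triangleq-\sum_j\omega_j\zeta_j\partial_{\zeta_j}$, written in the variable $\chi$. It is holomorphic in $\eps$, and $N_0=Z_0$. For small $\eps$ it points strictly inward on the faces of $U\cap\Omega$, so its forward trajectory from $\eps x$ stays in that set. At a large time $\tau$ on this trajectory, $G(\chi/\eps)$ equals $\sum_\omega e^{-\omega\tau}G_\omega(\zeta^{(0)})=0$. By analyticity it vanishes for all $\tau\ge0$. Differentiating at $\tau=0$, we get
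\[
dG(x)\,N_\eps(\eps x)=0.
\]
The left side is holomorphic in $\eps$ and has uncountably many zeros, so it vanishes identically. Since $N_0(\chi)=\chi^2+2\ii r\chi-q$, we have
\[
N_\eps(\eps x)=-q+\eps(2\ii rx+a_1)+\eps^2(x^2+A_1x+a_2)+O(\eps^3),
\]
with $a_1,a_2,A_1$ independent of $x$ and $G$. Comparing coefficients proves \eqref{eq:three}.

\subsection*{Appendix A2: The span of $M$ is an algebra}
Let $\mathcal C$ be the space of constant tangent fields. Double brackets with the third field in \eqref{eq:three} show that $\mathcal C$ is closed under products. It contains $q$, and hence $\one$. Bracketing $\one$ with the second field gives $r\in\mathcal C$. Bracketing $\one$ with the third shows that $x+\frac12A_1\one$ is tangent.

Choose $C$ so large that $P\triangleq-\frac12A_1\one-C\one$ lies in $\Omega$. The field $P-x$ is tangent and $\Omega$ is convex. Thus $M$ contains the segment from any of its points to $P$.

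Let $S$ be the complex linear span of $M$. For $x\in M$, put $T_x\triangleq\bigcap_{G\in\mathcal I}\ker dG(x)$. Linear forms that vanish on $S$ belong to $\mathcal I$, so $T_x\subset S$. The segments just found show that $x-P\in T_P$ for all $x\in M$. Since $0\in M$, this gives $T_P=S$.

The invertible matrix $d\Phi_h^u(x)$ maps $T_x$ into $T_{\Phi_h^u(x)}$. Hence the closed set $\{x\in M:T_x=S\}$ is mapped into itself by $\Phi_h^u$ for every imaginary $u$. It contains $\lim_n\Phi_{nh}^0(P)=0$, and therefore all of $\mathcal R$. This means that every constant field in $S$ is tangent. Conversely, $\mathcal C\subset T_0\subset S$. So $S=\mathcal C$ is an algebra containing $q$ and $r$. Following constant fields from $0$, we obtain $M=S\cap\Omega$.

\subsection*{Appendix A3: Invariance between sampling dates}
We now show that $AS\subset S$. Take $u=0$ and real $x$ with negative entries. The flow keeps the entries negative. In the variable $w=-1/x$, it becomes the flow $\Psi_t$ of
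\[
\dot w=\one-\Gamma(w),\qquad\Gamma(w)\triangleq w^2A(1/w).
\]
The map $\Gamma$ is homogeneous of degree one, so $d\Gamma$ is bounded on each convex cone $\{0<\max_iw_i\le C\min_iw_i\}$.

Fix a positive vector $w$. As long as $\Psi_t(\eta w)$ stays in such a cone, it equals $t\one+\eta w+O((t+\eta)^2)$. With $C$ large, it therefore stays in the cone on a time interval that does not depend on small $\eta>0$. By Gronwall's inequality, $\Psi_t(\eta w)$ converges uniformly on $[0,h]$ as $\eta\to0$. The limit $w^*(t)$ does not depend on $w$ and is positive for $t>0$. Dominated convergence in the variational equation gives $d\Psi_h(\eta w)\to L$, where $L$ is invertible and does not depend on $w$. Integrating in $\eta$, we obtain
\[
\Psi_h(\eta w)=w^*(h)+\eta Lw+o(\eta).
\]

Let $S_+$ be the set of positive vectors in $S$. Since $\Phi_h^0(M)\subset M$ and $S$ is an algebra, $\Psi_h(S_+)\subset S_+$. Hence $d\Psi_h(w)S=S$ for $w\in S_+$, and also $LS=S$ and $w^*(h)\in S_+$. A flow preserves its own vector field, and $\one\in S$. Therefore
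\[
\Gamma(\Psi_h(\eta w))-\eta\,d\Psi_h(\eta w)\,\Gamma(w)\in S,\qquad w\in S_+.
\]
The terms of order zero and one in $\eta$ give
\[
\Gamma(w^*(h))\in S,\qquad\Gamma(w)-L^{-1}d\Gamma(w^*(h))Lw\in S.
\]
Let $i$ and $j$ lie in the same block $B$ of the partition that defines $S$. Writing $w_{B'}$ for the value of $w\in S_+$ on a block $B'$, we have
\[
\Gamma_i(w)-\Gamma_j(w)=\sum_{B'}\alpha_{B'}\frac{w_B^2}{w_{B'}},\qquad\alpha_{B'}\triangleq\sum_{l\in B'}(A_{il}-A_{jl}).
\]
By the second relation above, this expression is linear in $w$, so $\alpha_{B'}=0$ for $B'\ne B$. By the first, it vanishes at $w^*(h)$, so $\alpha_B=0$ as well. Thus $AS\subset S$.

For $u=\ii/\eps$ with small $\eps>0$, Appendix A1 shows that $\Phi_{nh}^u(0)$ converges to an equilibrium $x^*$, which lies in $S$. The equation $Ax^*+(x^*+ur)^2+u\ell+u^2c=0$ then gives $\ell\in S$. So $f_0,f_1,f_2$ all map $S$ into itself, and $\Phi_t^u(M)\subset M$ for all $t\ge0$ and all imaginary $u$.

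\subsection*{Appendix A4: Cumulants off the grid}
The function $\kappa_u\triangleq(X_0+uX_1+u^2X_2)H$ depends only on $x$ and is holomorphic near $\Omega$. By \eqref{eq:Lambda},
\[
\Lambda=\int_0^T\kappa_{u(t)}(x(t))\,dt.
\]
For imaginary $u$ and $x\in\mathcal R$, the integral $\int_0^h\kappa_u(\Phi_t^u(x))\,dt$ is the difference of two values of $\Lambda$ on the sampling grid. It therefore vanishes on $\mathcal R$, and hence on $M$. Because $M$ is invariant under the flow, for $x\in M$ the function $t\mapsto\kappa_u(\Phi_t^u(x))$ has integral zero over every interval of length $h$. In particular, it is $h$-periodic.

When $u$ and $x$ are small, $\Phi_t^u(x)$ converges to an equilibrium, since the eigenvalues of $A$ have negative real parts. The periodic function is then constant, and its integral shows that it is zero. For any fixed $t_1,\dots,t_N$ and small imaginary $u_1,\dots,u_N$, the path $x(t)$ is small and lies in $M$. Hence $\Lambda=0$ for these $u_j$, and by analyticity for all small complex $u_j$. This is the statement used in the proof of Theorem \ref{thm:alias}.

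\end{document}
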